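\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}

\newtheorem{hypo}{A}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newtheorem{result}[thm]{Result}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{The exact cost of the jumps in non-parametric drift estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stationary jump diffusion $dX_t=b(X_t)dt+\sigma(X_t)dW_t+\xi(X_{t^-})dL_t$ is observed at high frequency over a long period. Its coefficients and its L\'evy measure $\nu$ are unknown. For every $\nu$ with a second moment, we find the exact local asymptotic minimax risk for $b$ on Sobolev balls. When $\xi$ is less smooth than $b$, it is Pinsker's risk for the noise variance $\sigma^2+v(\nu)\xi^2$, where $v(\nu)\in[0,1]$ is the squared mean of $\nu$ divided by its Fisher information for scale. When $\xi$ is smoother than $b$, the variance is $\sigma^2$. Jumps with a positive Blumenthal--Getoor index cost nothing, whereas compound Poisson jumps cannot always be filtered out. The gamma process is the only noise for which filtering is useless. A single adaptive estimator attains all these risks.
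\end{abstract}

\section{Introduction}

Let $X$ be the stationary solution of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)dt+\sigma(X_t)dW_t+\xi(X_{t^-})dL_t ,
\end{equation}
where $W$ is a Brownian motion and $L$ is an independent centred pure jump L\'evy process, whose L\'evy measure satisfies $\int z^2\nu(dz)=1$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, with $\Delta\to0$ and $T=n\Delta\to\infty$. We want to estimate $b$ on $A=[0,1]$ without knowing $\sigma$, $\xi$ or $\nu$.

When there are no jumps, the squared risk for a drift of smoothness $\alpha$ has order $T^{-2\alpha/(2\alpha+1)}$ \citep{Hof,CGR}. Its exact value, in the sense of \citet{Pin}, is also known \citep{DK,Dal,GP}. For equation \eqref{eq:sde}, \citet{Sch} built two adaptive least-squares estimators and pointed out that a minimax theory was missing. Her first estimator uses all the increments. Its variance term involves $\sigma^2+\xi^2$ and its remainder is $\Delta$. The second discards the large increments. Its variance term involves only $\sigma^2$, but it requires symmetry of $\nu$, and its remainder $\Delta^{1-\beta/2}\ln^2n$ deteriorates with the Blumenthal--Getoor index $\beta$.

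Since then, \citet{Mie} has studied smooth jump filters under symmetry conditions, and \citet{Dex} has obtained sup-norm rates from continuous records. \citet{NO} have proved the minimax rate up to logarithms, with a lower bound in which the jump mechanism is fixed. In parametric models, filtering leads to the variance $\sigma^2$ when the jumps are not compensated or when their law is specified \citep{SY,GLM,AG}. \citet{Che} estimates the compensator of the discarded jumps in a parametric regime-switching model. To our knowledge, it has remained open whether the true noise level of the non-parametric problem is $\sigma^2$ or $\sigma^2+\xi^2$.

We show that in general it is neither. Suppose that $\xi$ is only known to be Lipschitz, as in \citet{Sch}, or to have any smoothness below that of $b$. Then the local minimax risk on a Sobolev ball of radius $R$ is equivalent to
\[
\big((2\alpha+1)R^2\big)^{\frac1{2\alpha+1}}
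\left(\frac{\alpha}{\pi(\alpha+1)T}\int_A\frac{\sigma^2+v(\nu)\xi^2}{\rho}\right)^{\frac{2\alpha}{2\alpha+1}},
\qquad v(\nu)=\frac{m^2}{I}.
\]
Here $\rho$ is the stationary density, $m=\int z\,\nu(dz)$, $I$ is the Fisher information of $\nu$ for a scale parameter, and $v(\nu)=0$ if $I=\infty$. If $\xi$ is smoother than $b$, the formula holds with $0$ in place of $v(\nu)$ (Corollary \ref{cor:exact}). The cost $v(\nu)$ vanishes whenever $\beta>0$, symmetric or not. It equals $1/2$ for exponential jumps. It equals $1$ only if $L$ or $-L$ is a centred gamma process (Proposition \ref{prop:v}).

First, we prove the lower bound (Theorem \ref{thm:lower}). Deleting summable jumps leaves the drift $b-m\xi$. The function $m\xi$ must be added back, and $\xi$ can only be learnt from the sizes of the jumps. The bound holds even if the whole path is observed and $\sigma$ and $\nu$ are known.

Next, we construct an estimator which attains this bound (Theorems \ref{thm:fixed} and \ref{thm:adaptive}). From each increment we subtract a control variate whose mean does not react, to first order, to a change of the scale of the jumps. A rough estimate of $\xi$ is then sufficient, and neither $m$ nor $I$ has to be estimated. We need no symmetry, no density for $\nu$ and no moment beyond the second. The discretisation remainder is $\Delta$, whatever the activity of the jumps.

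Several tools are borrowed. Orthogonality to a nuisance parameter, combined with sample splitting, is classical in semiparametric theory \citep{Bic}. \citet{GP} reduce a diffusion to a heteroscedastic regression, for which the sharp theory is due to \citet{EP}. Our lower bound uses a finite-difference form of the van Trees inequality \citep{GL}.

Section \ref{sec:ass} lists the assumptions. Section \ref{sec:lower} contains the lower bound and Section \ref{sec:upper} the estimator. Examples are computed in Section \ref{sec:ex}. The proofs occupy Sections \ref{sec:proofs} and \ref{sec:aux}.

\section{Assumptions}\label{sec:ass}

\subsection{Assumptions on the model}

Fix $K\ge1$. The estimator will not use this constant.

\begin{hypo}\label{A1}
The functions $b$, $\sigma$, $\xi$ are $K$-Lipschitz, $|b(0)|\le K$, and for all $x$,
\[
K^{-1}\le\sigma(x)\le K,\qquad K^{-1}\le\xi(x)\le K,\qquad xb(x)\le K-x^2/K .
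\]
\end{hypo}

\begin{hypo}\label{A2}
$\nu(\{0\})=0$ and $\int z^2\nu(dz)=1$.
\end{hypo}

Ergodicity under conditions of this kind goes back to \citet{Mas}. A minimax statement needs uniform constants and some control of the invariant density. The next proposition, proved in Section \ref{sec:aux}, provides both.

\begin{prop}\label{prop:erg}
Under A\ref{A1} and A\ref{A2}, equation \eqref{eq:sde} has a unique invariant law $\varpi$. With constants $c,C>0$ depending only on $K$:
\begin{enumerate}
\item $\int x^2\varpi(dx)\le C$, and the $\beta$-mixing coefficient of the stationary solution at lag $t$ is at most $Ce^{-ct}$.
\item $\varpi$ has a continuous density $\rho\le C$, and $\rho\ge c$ on $A$.
\item Keep $\sigma$ and $\nu$ fixed. Let $(b_i,\xi_i)$ be Lipschitz, with arbitrary constants, equal to $(b,\xi)$ outside $A$, and uniformly convergent to $(b,\xi)$. Then $\rho_i\to\rho$ uniformly on $A$ and in $L^1(\R)$.
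\end{enumerate}
\end{prop}

\begin{hypo}\label{A3}
$X_0$ has law $\varpi$ and is independent of $(W,L)$.
\end{hypo}

\subsection{Assumptions on the smoothness}

We write $\norm{\cdot}$ and $\scal{\cdot}{\cdot}$ for the norm and the scalar product of $L^2(A)$. Let $\varphi_0=1$, $\varphi_{2l-1}(x)=\sqrt2\cos(2\pi lx)$ and $\varphi_{2l}(x)=\sqrt2\sin(2\pi lx)$. Set
\[
j^*=2\lceil j/2\rceil,\qquad \norm{f}_\alpha^2=\sum_{j\ge1}(\pi j^*)^{2\alpha}\scal{f}{\varphi_j}^2 .
\]
Let $\mathscr P_\alpha$ be the space of polynomials of degree at most $\alpha$, and
\[
\mathscr W(\alpha,R)=\{f:\ \norm{f-q}_\alpha\le R\text{ for some }q\in\mathscr P_\alpha\}.
\]
For integer $\alpha$, this class contains the ordinary Sobolev ball $\{\norm{f^{(\alpha)}}\le R\}$: choose $q$ so that the derivatives of $f-q$ of order less than $\alpha$ agree at $0$ and $1$. Our results hold for that ball too, because the lower bound only uses smooth perturbations supported in $(0,1)$.

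For $\gamma\ge1$, let $|\cdot|_\gamma$ be the H\"older norm of order $\gamma$ on $\R$. In particular, $|f|_1$ is the sum of the sup-norm and the Lipschitz constant. Fix $\alpha>1$, $R>0$, $\gamma\ge1$, and a function $b_0$ which belongs to $\mathscr W(\alpha,R_0)$ for some $R_0$.

\begin{hypo}\label{A4}
$b-b_0\in\mathscr W(\alpha,R)$ and $|\xi|_\gamma\le2K$.
\end{hypo}

For $\gamma=1$ the condition on $\xi$ already follows from A\ref{A1}. For $v\ge0$ we put
\begin{equation}\label{eq:SD}
S(v)=\int_A\frac{\sigma^2+v\xi^2}{\rho},\qquad
D_T(v)=\left(\frac{(\alpha+1)(2\alpha+1)R^2T}{\alpha\pi^{2\alpha}S(v)}\right)^{\frac1{2\alpha+1}},
\end{equation}
and
\[
\mathscr R_T(v)=\frac{\alpha}{\alpha+1}\,\frac{S(v)D_T(v)}{T}
=\big((2\alpha+1)R^2\big)^{\frac1{2\alpha+1}}\left(\frac{\alpha S(v)}{\pi(\alpha+1)T}\right)^{\frac{2\alpha}{2\alpha+1}}.
\]

\section{Lower bound for the drift}\label{sec:lower}

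Let $\mathscr G=C_c^\infty(\R\setminus\{0\})$. For a function $g$, write
\[
\dot g(z)=zg'(z),\qquad \Phi_g(s)=\int g(sz)\,\nu(dz),
\]
so that $s\Phi_g'(s)=\Phi_{\dot g}(s)$.

\begin{defi}
The cost of the jumps and the Fisher information for scale are
\begin{align*}
v(\nu)&=\inf\Big\{\int(z-g(z))^2\nu(dz):\ g\in\mathscr G,\ \int\dot g\,d\nu=0\Big\},\\
I&=\sup\Big\{\Big(\int\dot g\,d\nu\Big)^2:\ g\in\mathscr G,\ \int g^2d\nu\le1\Big\}.
\end{align*}
\end{defi}

One should think of $g(z)$ as the part of a jump of size $z$ which is removed. Taking $g=0$ shows that $v(\nu)\le1$. For probability measures, the variational definition of $I$ is that of \citet{Hub} and \citet{RR}.

\begin{prop}\label{prop:v}
Assume A\ref{A2}.
\begin{enumerate}
\item If $I=\infty$, then $v(\nu)=0$.
\item $I<\infty$ if and only if $\nu$ has a density $f_\nu$, locally absolutely continuous on $\R\setminus\{0\}$, such that $\psi=-1-zf_\nu'/f_\nu$ belongs to $L^2(\nu)$. In that case $I=\int\psi^2d\nu>0$, $\nu(|z|>r)=O(\ln^2r)$ as $r\to0$, the mean $m=\int z\,\nu(dz)$ exists, and
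\[
v(\nu)=m^2/I .
\]
\item $v(\nu)=1$ if and only if $\nu(dz)=\lambda^2|z|^{-1}e^{-\lambda z}\one_{\lambda z>0}\,dz$ for some $\lambda\ne0$.
\end{enumerate}
\end{prop}

The last point is an analogue, for L\'evy measures, of the extremal property of the gamma law in scale families \citep{KLR}.

Now fix $(b_0,\sigma,\xi_0,\nu)$ satisfying A\ref{A1} and A\ref{A2}, with $|\xi_0|_\gamma<\infty$. For $0<r\le1/(2K)$, let $\mathscr V_r$ be the set of pairs $(b,\xi)$ which equal $(b_0,\xi_0)$ outside $A$ and satisfy
\[
b-b_0\in\mathscr W(\alpha,R),\qquad |b-b_0|_1\le r,\qquad|\xi-\xi_0|_\gamma\le r .
\]
We write $\mathscr R_T^0$ for $\mathscr R_T$ computed at the centre $(b_0,\xi_0)$, and we set
\[
v_*=v(\nu)\ \text{ if }\gamma<\alpha,\qquad v_*=0\ \text{ if }\gamma\ge\alpha .
\]

\begin{thm}[Lower bound]\label{thm:lower}
For the stationary solutions of \eqref{eq:sde} and every $r$ as above,
\[
\liminf_{T\to\infty}\ \inf_{\hat b}\ \sup_{(b,\xi)\in\mathscr V_r}\frac{\E\norm{\hat b-b}^2}{\mathscr R_T^0(v_*)}\ge1 .
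\]
The infimum is over all functions of the path $(X_t)_{0\le t\le T}$. They may depend on $\sigma$, $\nu$ and $\mathscr V_r$.
\end{thm}

\begin{rem}
Theorem 7 of \citet{Sch}, in the arXiv version, assumes symmetry of $\nu$ only near the origin. It also needs the large jumps to have mean zero, since its proof drops their compensator. For instance, let $\sqrt{f_\nu}$ be smooth and supported in $[1,2]$. The increments without a jump are those of a diffusion with drift $b-m\xi$, so truncation estimates $b-m\xi$ instead of $b$. For this measure $v(\nu)>0$. By Theorem \ref{thm:lower}, no recentring can then bring the noise level down to $\sigma^2$ when $\gamma<\alpha$.
\end{rem}

\section{Filtered estimator of the drift}\label{sec:upper}

Let $\ell=\ln T$ and $d_k=X_{(k+1)\Delta}-X_{k\Delta}$. Split $\{0,\dots,n-1\}$ into three consecutive blocks $B_1,B_2,B_3$, with $|B_1|=|B_3|=\lceil n/\ell\rceil$. Split $A$ into $N=\lceil\sqrt T\rceil$ cells $A_1,\dots,A_N$ of equal length. Let $N_{i,p}$ be the number of $k\in B_i$ such that $X_{k\Delta}\in A_p$. The regressogram of variables $U=(U_k)$ on block $i$ is
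\[
M_i[U](x)=\frac1{\Delta N_{i,p}}\sum_{k\in B_i}U_k\one_{A_p}(X_{k\Delta}),\qquad x\in A_p ,
\]
with $0/0=0$.

\paragraph{The filter.}
Let $h(z)=\ln(1+z^4)$. On each cell, let $\hat\xi$ be the solution $s>0$ of $M_1[h(d/s)]=1$, or $\hat\xi=1$ if there is none. The function $\Phi_h$ increases from $0$ to $\infty$, so there is a unique $s_0$ with $\Phi_h(s_0)=1$. We shall see that $\hat\xi$ estimates $\xi/s_0$. Put $u_k=d_k/\hat\xi(X_{k\Delta})$ when $X_{k\Delta}\in A$. Given $g\in\mathscr G$, define
\[
\hat a=\frac{\int_AM_1[\dot g(u)]}{\int_AM_1[\dot h(u)]},\qquad \hat g=g-\hat ah,
\]
and
\begin{equation}\label{eq:Z}
Z_g=M_2[d]-\hat\xi\,\Big(M_2[\hat g(u)]-\int_AM_2[\hat g(u)]\Big).
\end{equation}
The correction $\hat ah$ enforces, approximately, the constraint in the definition of $v(\nu)$. The proportion of jump variance left by this filter is
\[
v_g=\int\Big(z-\frac{(g-a_gh)(s_0z)}{s_0}\Big)^2\nu(dz),\qquad a_g=\frac{\Phi_g'(s_0)}{\Phi_h'(s_0)} .
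\]

\paragraph{The smoother.}
For $D\ge1$, let $\Lambda\varphi_j=\lambda_j\varphi_j$, where $\lambda_j=1$ if $j^*\le D/\ell$ and $\lambda_j=(1-(j^*/D)^\alpha)_+$ otherwise. These are essentially Pinsker's weights. To handle the boundary, let $\Pi$ be the orthogonal projection on $(\Id-\Lambda)\mathscr P_\alpha$ and put
\[
\Gamma=\Lambda+\Pi(\Id-\Lambda).
\]
The estimator $\hat b_{g,\alpha,D}$ is the projection of $\Gamma Z_g$ on the ball $\{\norm f\le\ell\}$.

A second family takes advantage of a smooth $\xi$. Let $\widetilde\Pi$ be the orthogonal projection on piecewise polynomials of degree at most $\alpha$, with $\lceil D/\ell\rceil$ equal pieces. We define $\tilde b_{g,\alpha,D}$ in the same way from
\[
\widetilde Z_g=M_2[d-g(d)]+\widetilde\Pi M_2[g(d)],
\]
and we put $\tilde v_g=\sup_{1/K\le s\le K}\int(z-g(sz)/s)^2\nu(dz)$.

\begin{thm}[Risk of the non-adaptive estimators]\label{thm:fixed}
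Fix $g\in\mathscr G$ and $\nu$, and let $T\to\infty$, $\Delta\to0$. Under A\ref{A1}--A\ref{A3},
\[
\big(\E\norm{\hat b_{g,\alpha,D}-b}^2\big)^{1/2}\le
\Big(\norm{b-\Gamma b}^2+\frac{S(v_g)+o(1)}{T}\sum_j\lambda_j^2\Big)^{1/2}
+C\Big(\sqrt\Delta+\frac{\ell^4}{\sqrt T}\Big),
\]
uniformly in $(b,\sigma,\xi)$, in $1\le D\le T$ and in bounded $\alpha\ge1$. If $|\xi|_\gamma\le2K$, the same bound holds for $\tilde b_{g,\alpha,D}$, with $\tilde v_g$ instead of $v_g$ and with the additional term
\[
C\Big((\ell/D)^{\min(\gamma,\lfloor\alpha\rfloor+1)}+\sqrt{D/(\ell T)}\Big).
\]
\end{thm}

It remains to choose $g$, $\alpha$ and $D$. Fix a sequence $(g_i)$ in $\mathscr G$ such that every $g\in\mathscr G$ is the $C^1$ limit of terms of the sequence supported in a common compact subset of $\R\setminus\{0\}$. Let $\mathscr M$ be the list of the estimators of both families with
\[
g\in\{g_i:i\le\ell\},\qquad \alpha\in\{1+i/\ell:0\le i\le\ell^2\},\qquad D\in\{e^{i/\ell}:0\le i\le\ell^2\}.
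\]
It has $O(\ell^5)$ elements. We select one with the unfiltered increments of the last block:
\[
\hat b=\arg\min_{f\in\mathscr M}\norm{M_3[d]-f}^2 .
\]
This estimator depends only on the data and on $\Delta$.

\begin{thm}[Risk of the adaptive estimator]\label{thm:adaptive}
Under A\ref{A1}--A\ref{A3}, for $\Delta\le1$ and $T$ large,
\begin{equation}\label{eq:oracle}
\big(\E\norm{\hat b-b}^2\big)^{1/2}\le\min_{f\in\mathscr M}\big(\E\norm{f-b}^2\big)^{1/2}+C\Big(\sqrt\Delta+\frac{\ell^3}{\sqrt T}\Big).
\end{equation}
Suppose moreover that
\begin{equation}\label{eq:sampling}
T\to\infty,\qquad \Delta T^{2\alpha/(2\alpha+1)}\to0 .
\end{equation}
Then, for every $\nu$ satisfying A\ref{A2},
\[
\limsup\ \sup\ \frac{\E\norm{\hat b-b}^2}{\mathscr R_T(v(\nu))}\le1,
\]
where the supremum is over all $(b,\sigma,\xi)$ satisfying A\ref{A1} and A\ref{A4}. If $\gamma>\alpha$, the same holds with $\mathscr R_T(0)$ in the denominator.
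\end{thm}

The usual condition $n\Delta^2=O(1)$ implies the second part of \eqref{eq:sampling} for every $\alpha$. Combining the two bounds gives the main result.

\begin{cor}[Exact minimax risk]\label{cor:exact}
Let $\gamma\ne\alpha$ and assume \eqref{eq:sampling}. Let $\mathscr R_T^*(r)$ be the minimax value of $\E\norm{\hat b-b}^2$ over $\mathscr V_r$, for estimators based on $X_0,\dots,X_{n\Delta}$. Then
\[
\lim_{r\to0}\liminf_{T\to\infty}\frac{\mathscr R^*_T(r)}{\mathscr R_T^0(v_*)}
=\lim_{r\to0}\limsup_{T\to\infty}\frac{\mathscr R^*_T(r)}{\mathscr R_T^0(v_*)}=1,
\]
and the estimator of Theorem \ref{thm:adaptive} attains this limit.
\end{cor}

Thus nothing is lost through discrete sampling, or through not knowing $\sigma$, $\nu$ and the smoothness. The whole cost of the jumps comes from not knowing $\xi$. For $\gamma=\alpha$ our results place the risk between $\mathscr R_T^0(0)$ and $\mathscr R_T^0(v(\nu))$, and do not determine it if $v(\nu)>0$.

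\begin{rem}
The upper bound is locally uniform in $\nu$. Indeed, the proof of Theorem \ref{thm:fixed} depends on $\nu$ only through $s_0$, $\Phi_h'(s_0)$, $a_g$, $v_g$ and $\tilde v_g$. These are continuous for the weak convergence of $z^2\nu(dz)$. The bound with $v(\nu)$ therefore holds along any sequence $\nu_T$ converging to $\nu$ in this sense. We do not claim uniformity over all L\'evy measures.
\end{rem}

\begin{rem}
If $b'$ and $\xi'$ are $K$-Lipschitz, the quantities $\omega_b$ and $\omega_\xi$ of Lemma \ref{lem:incr} are $O(\Delta)$. Then $\sqrt\Delta$ can be replaced by $\Delta$ in both theorems, and $n\Delta^3=O(1)$ is sufficient, again for any jump activity.
\end{rem}

\section{Examples}\label{sec:ex}

For a measure which is not normalised, the proportion of the jump variance which cannot be removed is $v=m^2/(I\int z^2d\nu)$. It does not depend on the scale or on the intensity of the jumps. The values below follow from Proposition \ref{prop:v}.

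\subsubsection*{Model 1: jumps which cost nothing}
We have $v=0$ if $\nu$ is symmetric, as in the four simulations of \citet{Sch}. We also have $v=0$ if $\nu$ has a singular part, or if its Blumenthal--Getoor index is positive. This includes one-sided tempered stable processes with index in $(0,2)$.

\subsubsection*{Model 2: Gaussian jumps}
Let $L$ be compound Poisson with jumps of law $\mathscr N(\mu,s^2)$, and $t=\mu/s$. Then $\psi(z)=z(z-\mu)/s^2-1$ and
\[
v=\frac{t^2}{(1+t^2)(2+t^2)} .
\]

\subsubsection*{Model 3: gamma jumps and the gamma process}
Let $f_\nu(z)\propto z^{a-1}e^{-\lambda z}$ on $(0,\infty)$, with $a\ge0$. Then $\psi(z)=\lambda z-a$ and
\[
v=\frac1{1+a}.
\]
The best filter leaves $(m/I)\psi(z)=z-a/\lambda$. For $a>0$ it subtracts the mean size from each jump and keeps the rest. Exponential jumps give $v=1/2$. The gamma process is the case $a=0$.

\subsubsection*{Model 4: variance gamma process}
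Let $f_\nu(z)\propto|z|^{-1}e^{-\lambda_\pm|z|}$ for $\pm z>0$. Then $\psi(z)=\lambda_\pm|z|$ and
\[
v=\frac{(\lambda_+-\lambda_-)^2}{2(\lambda_+^2+\lambda_-^2)} .
\]

\section{Proofs}\label{sec:proofs}

Let $\mathscr F_t$ be generated by $X_0$ and by $(W,L)$ up to time $t$. The symbol $\lesssim$ hides constants with the uniformity claimed in the statement being proved. For two measures, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For probabilities this equals $2-2\int\sqrt{dP\,dP'}$, and the last integral is called the affinity.

\subsection{Proof of Proposition \ref{prop:v}}

The space $\mathscr G$ is dense in $L^2(\nu)$. If $I=\infty$, there are $f_i\in\mathscr G$ with $\int\dot f_i\,d\nu=1$ and $f_i\to0$ in $L^2(\nu)$. For $g\in\mathscr G$, the functions $g-(\int\dot g\,d\nu)f_i$ satisfy the constraint and converge to $g$. Hence $v(\nu)=0$.

If $I<\infty$, the Riesz theorem gives $\psi$ with $\int\psi^2d\nu=I$ and
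\begin{equation}\label{eq:score}
\int\dot g\,d\nu=\int g\psi\,d\nu,\qquad g\in\mathscr G .
\end{equation}
On each half-line, use the variable $y=\ln|z|$. Equation \eqref{eq:score} says that the image of $\nu$ has distributional derivative $-\psi\nu$, which is a Radon measure. This image therefore has a density $F_\pm$, and $F_\pm'=-\psi F_\pm$ is locally integrable. This gives $f_\nu$ and the formula for $\psi$. The converse is an integration by parts.

Considering $\sqrt{F_\pm+\varepsilon}$ and letting $\varepsilon\to0$, we see that $\sqrt{F_\pm}$ is locally absolutely continuous and that $4\sum_\pm\int((\sqrt{F_\pm})')^2=I$. By Cauchy--Schwarz, $F_\pm(y)=O(1+|y|)$. This gives the bound on $\nu(|z|>r)$ and shows that $\int|z|\,d\nu<\infty$. If $I=0$, the functions $F_\pm$ are constant, which contradicts A\ref{A2}. Let $\nu_s$ be the image of $\nu$ under $z\mapsto sz$. A dilation is a translation in $y$, so we also obtain
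\begin{equation}\label{eq:dilation}
H^2(\nu_s,\nu_{s'})\le\tfrac14I\ln^2(s'/s).
\end{equation}

Apply \eqref{eq:score} to $g(z)=z\chi(\varepsilon\ln|z|)$, where $\chi\in C_c^\infty(\R)$ and $\chi(0)=1$. Letting $\varepsilon\to0$ gives $\int z\psi\,d\nu=m$. The closure of the constrained functions is the hyperplane $\psi^\perp$. The squared distance from $z$ to this hyperplane is $m^2/I$.

Finally, $v(\nu)=1$ if and only if $I<\infty$ and $\psi(z)=\lambda z$ for some $\lambda\neq0$. Solving $F_\pm'=-\psi F_\pm$ then gives $f_\nu(z)=c_\pm|z|^{-1}e^{-\lambda z}$ for $\pm z>0$, and A\ref{A2} determines $c_\pm$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The Hellinger distance decreases under measurable maps and is lower semicontinuous for weak convergence. We also use the following formula; see \citet{Tak}.

\begin{result}\label{res:poisson}
The affinity of two Poisson random measures with $\sigma$-finite intensities $\mu$ and $\mu'$ is $\exp(-H^2(\mu,\mu')/2)$.
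\end{result}

\begin{lem}\label{lem:hell}
Let $P,P'$ be the laws on $[0,T]$ of the stationary solutions with coefficients $(b,\sigma,\xi)$ and $(b',\sigma,\xi')$ and the same $\nu$. Assume that the coefficients satisfy A\ref{A1} for some constant and agree outside $A$. If $I<\infty$, then
\[
H^2(P,P')\le\norm{\rho-\rho'}_{L^1(\R)}+\frac T8\int_AQ\,(\rho+\rho'),
\]
where
\[
Q=\frac{(b'-b-m(\xi'-\xi))^2}{\sigma^2}+I\ln^2\frac{\xi'}\xi .
\]
If $\xi=\xi'$, this holds for every $\nu$, with $Q=(b'-b)^2/\sigma^2$.
\end{lem}

\begin{proof}
Consider the two Euler schemes with step $s=T/J$, started from $\rho$ and $\rho'$. If $I<\infty$, a step from $x$ is the sum of a Gaussian variable $\mathscr N(s(b-m\xi)(x),s\sigma^2(x))$ and of the points of an independent Poisson measure with intensity $s\nu_{\xi(x)}$. By Result \ref{res:poisson} and \eqref{eq:dilation}, the two transition laws from $x$ have affinity at least $e^{-sQ(x)/8}$. If $\xi=\xi'$, the jump terms have the same law, and the same bound follows from the Gaussian terms alone.

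Let $P_k,P_k'$ be the laws of the schemes up to step $k$. From step $k$ to step $k+1$, the affinity decreases by at most
\[
\frac s8\int Q(x_k)\sqrt{dP_k\,dP_k'}\le\frac s{16}\int Q(x_k)\,(dP_k+dP_k').
\]
Therefore
\[
H^2(P_J,P_J')\le\norm{\rho-\rho'}_{L^1(\R)}+\frac s8\sum_{k<J}\int Q(x_k)(dP_k+dP'_k).
\]
The coefficients are Lipschitz. So as $J\to\infty$, the scheme at step $\lfloor t/s\rfloor$ converges to $X_t$ in $L^2$, uniformly in $t\le T$. As $Q$ is bounded and continuous, lower semicontinuity gives the announced bound for all finite-dimensional marginals. Martingale convergence along a dense sequence of times extends it to $P,P'$.
\end{proof}

\paragraph{Step 1: the prior.}
Fix $0<\varepsilon<1/4$; constants may depend on it. Let $S=S(v_*)$ and $D=D_T(v_*)$ be computed at the centre, whose stationary density is $\rho_0$. We perturb $\xi$ proportionally to $b$, with a smooth factor $\kappa(x)$.

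If $v_*=0$, take $\kappa=0$ and $\mathscr I=\rho_0/\sigma^2$. If $v_*>0$, then $I<\infty$ and we put
\[
\mathscr I=\rho_0\Big(\frac{(1-m\kappa)^2}{\sigma^2}+\frac{I\kappa^2}{\xi_0^2}\Big).
\]
The minimum of this expression over $\kappa$ is $\rho_0/(\sigma^2+v_*\xi_0^2)$. It is reached at $m\xi_0^2/(I\sigma^2+m^2\xi_0^2)$, and we take for $\kappa$ a smooth uniform approximation of this function on $A$. In both cases we can then choose $w\in C_c^\infty((0,1))$ with
\[
w^2\mathscr I\le1,\qquad(1-\varepsilon)S\le\norm w^2\le S .
\]

Let $j$ range over the integers of $[\varepsilon D,(1-\varepsilon)D]$, and define
\[
b_\theta=b_0+w\sum_j\theta_j\varphi_j,\qquad \xi_\theta=\xi_0+\kappa\,(b_\theta-b_0),\qquad
s_j^2=\frac{(D/j)^\alpha-1}{T}.
\]
Under the prior, the variables $\theta_j/s_j$ are independent with a common density $q$. We take $q$ symmetric, supported on a compact interval, with variance $1$, with $\sqrt q\in C^1$ and with Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled Gaussian density has these properties.

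On the support $\Theta$ of the prior,
\begin{equation}\label{eq:support}
\sup_x|b_\theta-b_0|\lesssim D/\sqrt T\to0,\qquad\norm{b_\theta-b_0}^2\lesssim D/T .
\end{equation}
By Proposition \ref{prop:erg}, $\rho_\theta\to\rho_0$ uniformly on $A$ and in $L^1$, uniformly in $\theta\in\Theta$. Lemma \ref{lem:hell} and $w^2\mathscr I\le1$ now give, uniformly in $\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:hell}
H^2(P_\theta,P_{\theta'})\le\tfrac14(1+\varepsilon)T|\theta-\theta'|^2+o(1).
\end{equation}

\paragraph{Step 2: bound of the Bayes risk.}
Let $\Sigma$ be the diagonal matrix with entries
\[
\Sigma_j=(1+\varepsilon)(T+s_j^{-2})=\frac{(1+\varepsilon)T}{1-(j/D)^\alpha}.
\]
For a vector $e$, let $\mathbb Q$ and $\mathbb Q'$ be the joint laws of $(\theta,X)$ and of $(\theta-e,X)$. The squared Hellinger distance between the prior and its translate is at most $\frac14(1+\varepsilon)\sum e_j^2s_j^{-2}$. The affinity of $\mathbb Q$ and $\mathbb Q'$ is the integral of that of $P_\theta$ and $P_{\theta+e}$ against the geometric mean of the two prior densities. So \eqref{eq:hell} yields
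\[
H^2:=H^2(\mathbb Q,\mathbb Q')\le\tfrac14e^\top\Sigma e+o(1).
\]

Let $F$ be the error of an estimator of a linear form $a^\top\theta$, with $a\ne0$. We may assume $F\in L^2(\mathbb Q)$. Its law under $\mathbb Q'$ is its law under $\mathbb Q$ shifted by $a^\top e$. By Cauchy--Schwarz,
\[
|a^\top e|\le H\big(\norm F_{L^2(\mathbb Q)}+\norm F_{L^2(\mathbb Q')}\big)\le H\big(2\norm F_{L^2(\mathbb Q)}+|a^\top e|\big).
\]
Choose $e=2\varepsilon\Sigma^{-1}a/(a^\top\Sigma^{-1}a)^{1/2}$. Then $H\le\varepsilon+o(1)$. For $T$ large, uniformly in $a$ and in the estimator,
\[
\E_{\mathbb Q}F^2\ge(1-2\varepsilon)^2a^\top\Sigma^{-1}a .
\]
Apply this to the forms $\scal{b_\theta-b_0}{\varphi_l}$ and sum over $l\ge0$. Since $\norm{w\varphi_j}\to\norm w$ as $j\to\infty$, every estimator satisfies
\begin{equation}\label{eq:bayes}
\E_{\mathbb Q}\norm{\hat b-b_\theta}^2\ge(1-2\varepsilon)^2\sum_j\frac{\norm{w\varphi_j}^2}{\Sigma_j}
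\ge\big(1-C_0\varepsilon-o(1)\big)\frac\alpha{\alpha+1}\frac{SD}T ,
\end{equation}
where $C_0$ is an absolute constant.

\paragraph{Step 3: the prior concentrates on $\mathscr V_r$.}
The Fourier coefficients of $w$ decrease rapidly, so $\norm{w\varphi_j}_\alpha^2\sim(\pi j)^{2\alpha}\norm w^2$. By \eqref{eq:SD},
\[
\limsup\E\norm{b_\theta-b_0}_\alpha^2\le
\frac{S\pi^{2\alpha}D^{2\alpha+1}}T\int_\varepsilon^{1-\varepsilon}(t^\alpha-t^{2\alpha})\,dt<R^2 .
\]
The variable $\norm{b_\theta-b_0}_\alpha^2$ is a quadratic form in at most $D$ independent centred variables of size $O(T^{-1/2})$. Its matrix has operator norm $O(D^{2\alpha})$. Its variance is thus $O(D^{4\alpha+1}/T^2)=O(1/D)$.

Next, Hoeffding's inequality on a grid of $O(D)$ points shows that the trigonometric polynomial $\sum\theta_j\varphi_j$ has sup-norm $O_P(\sqrt{D\ln D/T})$. By Bernstein's inequality for trigonometric polynomials,
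\[
|b_\theta-b_0|_s=O_P(D^{s-\alpha}\sqrt{\ln D})=o_P(1),\qquad1\le s<\alpha .
\]
Recall that $\kappa=0$ unless $\gamma<\alpha$. Hence $(b_\theta,\xi_\theta)\in\mathscr V_r$ with probability tending to one.

Project $\hat b$ on the closed convex set $\{b_\theta:\theta\in\Theta\}$ of $L^2(A)$. This does not increase the loss for $\theta\in\Theta$, and by \eqref{eq:support} the loss becomes $O(D/T)$. The parameters outside $\mathscr V_r$ then contribute $o(D/T)$ to \eqref{eq:bayes}. We conclude by letting $\varepsilon\to0$. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}

We use three lemmas. Throughout, $\delta_0=\ell^2T^{-1/4}$ and $\delta=\delta_0+\sqrt\Delta$.

\subsubsection{Moments of one increment}

Let $\omega_f=\sup\{|\E_xf(X_t)-f(x)|:x\in A,\ t\le\Delta\}$.

\begin{lem}\label{lem:incr}
Let $G\in C^4(\R)$ have bounded derivatives of orders $1$ to $4$, with $G(y)=O(y^4)$ at $0$. Let $x\in A$ and $d=X_\Delta-x$. Then $\E_xd^2\lesssim\Delta$, $\omega_b+\omega_\xi\lesssim\sqrt\Delta$, $|\Delta^{-1}\E_xd-b(x)|\le\omega_b$, and
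\begin{align}
\big|\Delta^{-1}\E_xG(d)-\Phi_G(\xi(x))\big|&\lesssim\Delta+|\Phi_G'(\xi(x))|\,\omega_\xi,\label{eq:mean}\\
\Delta^{-1}\E_x(d-G(d))^2&\le\sigma^2(x)+\int\big(\xi(x)z-G(\xi(x)z)\big)^2\nu(dz)+C\sqrt\Delta .\label{eq:var}
\end{align}
The constants depend only on $K$ and on the bounds for the derivatives of $G$.
\end{lem}

\begin{proof}
Put $y_t=X_t-x$. The It\^o isometry and Gronwall's lemma give $\E_xy_t^2+|\E_xy_t|\lesssim t$ for $t\le1$. The first three assertions follow.

By It\^o's formula, $\E_xG(d)$ is the integral over $[0,\Delta]$ of
\[
\E_x\big[b(X_t)G'(y_t)+\tfrac12\sigma^2(X_t)G''(y_t)+\Psi(y_t,\xi(X_t))\big],
\]
where $\Psi(y,s)=\int(G(y+sz)-G(y)-szG'(y))\nu(dz)$. We have $|G'(y)|\lesssim\min(|y|,y^2)$ and $|G''(y)|\lesssim y^2$, so the first two terms are $O(y_t^2)$. By Taylor's formula and A\ref{A2}, the first and second partial derivatives of $\Psi$ are bounded on $\R\times[0,K]$. Since $\Psi(0,\cdot)=\Phi_G$,
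\[
\Psi(y_t,\xi(X_t))=\Phi_G(\xi(x))+\partial_y\Psi(0,\xi(x))\,y_t+\Phi_G'(\xi(x))\big(\xi(X_t)-\xi(x)\big)+O(y_t^2).
\]
Taking expectations proves \eqref{eq:mean}.

Let $F(y)=y-G(y)$. In It\^o's formula for $F(d)$, the drift part is $O(\Delta)$ in $L^2$. The martingale part has second moment
\[
\int_0^\Delta\E_x\Big[\sigma^2(X_t)F'(y_t)^2+\int\big(F(y_t+\xi(X_t)z)-F(y_t)\big)^2\nu(dz)\Big]dt .
\]
Here $F'$ is bounded and $F'(y)=1+O(|y|)$. The difference $F(y_t+\xi(X_t)z)-F(y_t)$ is $O(|z|)$, and it equals $F(\xi(x)z)+O(|y_tz|)$. This gives \eqref{eq:var}.
\end{proof}

\subsubsection{The regressogram}

Let $T_i=\Delta|B_i|$, and introduce the event
\[
\Omega=\Big\{\Big|\frac{N_{i,p}}{|B_i|\varpi(A_p)}-1\Big|\le\delta_0\ \text{ for all }i,p\Big\}.
\]

\begin{result}[\citealp{Ber}]\label{res:berbee}
Let $Y_1,\dots,Y_J$ be random vectors. Suppose that the $\beta$-mixing coefficient between $(Y_1,\dots,Y_{j-1})$ and $Y_j$ is at most $\epsilon$ for each $j$. On an enlarged space there are independent $Y_j^*$, distributed as $Y_j$, such that $\Prob(Y_j\ne Y_j^*\text{ for some }j)\le J\epsilon$.
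\end{result}

\begin{lem}\label{lem:regr}
We have $\Prob(\Omega^c)\lesssim1/T$. Moreover, let $U_k$, $k\in B_i$, be $\mathscr F_{(k+1)\Delta}$-measurable, and suppose that on $\{X_{k\Delta}\in A\}$
\[
\big|\Delta^{-1}\E(U_k|\mathscr F_{k\Delta})-f(X_{k\Delta})\big|\le\epsilon,\qquad
\Var(U_k|\mathscr F_{k\Delta})\le\Delta V(X_{k\Delta}).
\]
Here $\epsilon$ and $V$ are deterministic, $|V|_1\le C$, and $f$ is known at the start of $B_i$ and $C$-Lipschitz on each cell. Then $M_i[U]=f+\eta+\eta'$, where $\E\eta=0$ and
\begin{gather}
\E\norm{\eta'}^2\one_\Omega\lesssim\epsilon^2+\frac{\ell^5}T,\qquad
\E\norm{\Lambda\eta}^2\le\frac1{T_i}\Big(\int_A\frac V\rho+\frac CN\Big)\sum_j\lambda_j^2,\label{eq:eta}\\
\E\scal\eta t^2\lesssim1/T_i\quad\text{if $\norm t\le1$ and $t$ is known at the start of $B_i$.}\label{eq:dir}
\end{gather}
\end{lem}

\begin{proof}
Cut $B_i$ into runs of $\lceil C_1\ell/\Delta\rceil$ indices. There are at least $cT/\ell^2$ runs. For $C_1$ large, Proposition \ref{prop:erg} and Result \ref{res:berbee} allow us to treat the odd runs as independent, and likewise the even runs, outside an event of probability $O(1/T)$. The number of visits to $A_p$ in a run, divided by $\lceil C_1\ell/\Delta\rceil$, lies in $[0,1]$. Its variance is at most $\varpi(A_p)\asymp T^{-1/2}$. Bernstein's inequality bounds the probability of a relative deviation $\delta_0$ in one cell by
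\[
C\exp\big(-c\,T\ell^{-2}\,T^{-1/2}\delta_0^2\big)=Ce^{-c\ell^2}.
\]
A union bound gives the first assertion.

Let $\zeta_k=U_k-\E(U_k|\mathscr F_{k\Delta})$. On $A_p$, define
\[
\eta=\frac1{T_i\varpi(A_p)}\sum_{k\in B_i}\zeta_k\one_{A_p}(X_{k\Delta}).
\]
Martingale increments are orthogonal, so $\E\norm\eta^2\lesssim N/T_i$. On $\Omega$ we have $|\eta'|\lesssim\epsilon+1/N+\delta_0|\eta|$. This proves the first bound in \eqref{eq:eta}.

Denote by a bar the average of a function on each cell, extended by zero outside $A$. Then
\[
\scal\eta t=\frac1{T_i}\sum_{k\in B_i}\zeta_k\,\frac{\bar t}{\bar\rho}(X_{k\Delta}),\qquad
\E\scal\eta t^2\le\frac{\Delta}{T_i^2}\,\E\sum_{k\in B_i}\frac{V\bar t^{\,2}}{\bar\rho^{\,2}}(X_{k\Delta}).
\]
If $\norm t\le1$, the last sum is $O(|B_i|)$ on $\Omega$. It is always $O(N|B_i|)$, since $\bar t^{\,2}\le N$. This gives \eqref{eq:dir}.

The weights $\lambda_j$ agree on each sine and cosine pair. By Jensen's inequality, $\sum\lambda_j^2\bar\varphi_j^2\le\sum\lambda_j^2$. Stationarity then gives $\E\norm{\Lambda\eta}^2\le T_i^{-1}\sum\lambda_j^2\int_AV\rho/\bar\rho^2$. Finally, $V$ oscillates by $O(1/N)$ on a cell and $1/\bar\rho\le\overline{1/\rho}$, which proves the second bound in \eqref{eq:eta}.
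\end{proof}

\subsubsection{The preliminary estimators}

\begin{lem}\label{lem:pilot}
For $C$ large enough, the event
\[
\Omega_1=\Big\{\sup_A|\xi/\hat\xi-s_0|+|\hat a-a_g|\le C\delta\Big\}
\]
satisfies $\Prob(\Omega_1^c)\lesssim1/T$.
\end{lem}

\begin{proof}
Let $G$ be one of $h,\dot h,\dot g$. It satisfies the conditions of Lemma \ref{lem:incr}, and $|G|+|\dot G|\lesssim h$. Fix a point $x_p\in A_p$ and a deterministic $s$ with $|\xi(x_p)/s-s_0|\le s_0/2$. Put $U_k=G(d_k/s)\one_{A_p}(X_{k\Delta})$ and $\zeta_k=U_k-\E(U_k|\mathscr F_{k\Delta})$.

As $h$ grows logarithmically, $U_k^2e^{c|U_k|}\lesssim d_k^2$ for a small $c>0$. Hence, for $|\lambda|\le c$,
\[
\E(e^{\lambda\zeta_k}|\mathscr F_{k\Delta})\le\exp\big(C\lambda^2\Delta\one_{A_p}(X_{k\Delta})\big),
\]
and $\exp(\lambda\sum_{B_1}\zeta_k-C\lambda^2\Delta N_{1,p})$ has mean at most one. On $\Omega$ we have $\Delta N_{1,p}\gtrsim\sqrt T/\ell$. Taking $\lambda=\pm\delta_0/(2C)$, we obtain
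\[
\Prob\Big(\Omega,\ \Big|\sum_{B_1}\zeta_k\Big|>\delta_0\Delta N_{1,p}\Big)\le2e^{-c\ell^3}.
\]
On $\Omega$ and outside this event, \eqref{eq:mean} gives
\begin{equation}\label{eq:pilot}
M_1[G(d/s)]=\Phi_G(\xi(x_p)/s)+O(\delta)\quad\text{on }A_p .
\end{equation}
We use \eqref{eq:pilot} for all cells, for the three functions $G$, and for the three values of $s$ given by $\xi(x_p)/s\in\{s_0,s_0\pm C_1\delta\}$. These relations hold together with probability $1-O(1/T)$.

The map $s\mapsto M_1[h(d/s)]$ is continuous and decreasing, and $\Phi_h'(s_0)>0$. For $C_1$ large, it crosses the level $1$ between the two extreme values of $s$. This proves the bound on $\hat\xi$.

Now take $s=\xi(x_p)/s_0$. Since $|\dot G|\lesssim h$ and $h(2z)\le16h(z)$, we have $|G(d_k/\hat\xi)-G(d_k/s)|\lesssim\delta\,h(d_k/s)$. Thus $M_1[G(u)]=\Phi_G(s_0)+O(\delta)$ on $A$. Taking $G=\dot g$ and $G=\dot h$ gives the bound on $\hat a$.
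\end{proof}

\subsubsection{End of the proof}

\paragraph{Step 1: mean and variance of the filtered increments.}
The event $\Omega_1$, the function $\hat\xi$ and the number $\hat a$ are known at the start of $B_2$. We work on $\Omega_1$; formally, all variables to which Lemma \ref{lem:regr} is applied are multiplied by $\one_{\Omega_1}$. We have
\[
\Phi_{\hat g}'(s_0)=(a_g-\hat a)\Phi_h'(s_0)=O(\delta),
\]
and $\Phi_{\hat g}''$ is bounded. With $\hat c=\Phi_{\hat g}(s_0)$, it follows that on $A$
\[
\Phi_{\hat g}(\xi/\hat\xi)=\hat c+O(\delta^2),\qquad\Phi_{\hat g}'(\xi/\hat\xi)=O(\delta).
\]
Let $x=X_{k\Delta}\in A$, with $k\in B_2$. Applying \eqref{eq:mean} to $G=\hat g(\cdot/\hat\xi(x))$, we get
\begin{equation}\label{eq:key}
\Delta^{-1}\E\big(\hat g(u_k)\,|\,\mathscr F_{k\Delta}\big)=\hat c+O(\delta^2).
\end{equation}
This is the key point: $\hat c$ does not depend on $x$, and the error is of second order.

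Next let $U_k=d_k-\hat\xi(x)\hat g(u_k)$ and $G=\hat\xi(x)\hat g(\cdot/\hat\xi(x))$. We have
\[
G(\xi(x)z)=\xi(x)s_0^{-1}(g-a_gh)(s_0z)+O(\delta|z|).
\]
By \eqref{eq:key} and \eqref{eq:var}, Lemma \ref{lem:regr} applies to $U$ with
\[
f=b-\hat c\,\hat\xi,\qquad \epsilon=\omega_b+C\delta^2,\qquad V=\sigma^2+v_g\xi^2+C\delta .
\]

\paragraph{Step 2: bound of the risk.}
As $\hat\xi$ is constant on each cell, \eqref{eq:Z} becomes
\[
Z_g=b+\eta+\eta'',\qquad\eta''=\eta'+\hat\xi\Big(\int_AM_2[\hat g(u)]-\hat c\Big).
\]
Lemma \ref{lem:regr} also applies to $\hat g(u_k)$, with $f=\hat c$ and a constant $V$, because $|\hat g(z)|\lesssim|z|$. Using \eqref{eq:dir} with $t=1$, we find
\[
\E\norm{\eta''}^2\one_{\Omega\cap\Omega_1}\lesssim\omega_b^2+\delta^4+\ell^5/T\lesssim\omega_b^2+\Delta^2+\ell^8/T .
\]
Write
\[
\Gamma Z_g-b=(\Gamma b-b+\Lambda\eta)+(\Gamma-\Lambda)\eta+\Gamma\eta'' .
\]
Since $\E\eta=0$ and $T_2/T\to1$, \eqref{eq:eta} shows that the first term gives the main term of the theorem. The operator $\Gamma-\Lambda$ has norm at most $1$ and rank at most $\alpha+1$, so \eqref{eq:dir} gives $\E\norm{(\Gamma-\Lambda)\eta}^2\lesssim1/T$. The norm of $\Gamma$ is at most $2$.

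For $T$ large we have $\norm b\le\ell$. The final projection then does not increase the error, and bounds it by $2\ell$. So the complement of $\Omega\cap\Omega_1$ contributes $O(\ell^2/T)$ to the squared risk. Minkowski's inequality proves the first assertion.

\paragraph{Step 3: the second family.}
By Lemma \ref{lem:incr}, Lemma \ref{lem:regr} applies to $d_k-g(d_k)$ with $f=b-\Phi_g\circ\xi$ and $V=\sigma^2+\tilde v_g\xi^2+C\sqrt\Delta$. It applies to $g(d_k)$ with $f=\Phi_g\circ\xi$ and a constant $V$. In both cases $\epsilon\lesssim\omega_b+\omega_\xi+\Delta$. Denoting the errors of the second regressogram by $\eta_g$ and $\eta_g'$, we have
\[
\widetilde Z_g=b+\eta+\eta'+\widetilde\Pi(\eta_g+\eta_g')-(\Id-\widetilde\Pi)(\Phi_g\circ\xi).
\]
By \eqref{eq:dir}, $\E\norm{\widetilde\Pi\eta_g}^2\lesssim(1+D/\ell)/T$. The function $\Phi_g$ is $C^\infty$ on $(0,\infty)$, so $|\Phi_g\circ\xi|_\gamma\lesssim1$. By Taylor's formula on each piece, the last term is $O((\ell/D)^{\min(\gamma,\lfloor\alpha\rfloor+1)})$. We conclude as in Step 2. \qed

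\subsection{Proof of Theorem \ref{thm:adaptive} and Corollary \ref{cor:exact}}

Lemma \ref{lem:regr} gives $M_3[d]=b+\eta+\eta'$, with $\epsilon=\omega_b$. Fix an element $f$ of the list $\mathscr M$. By definition of $\hat b$,
\[
\norm{\hat b-b}^2-\norm{f-b}^2\le2\scal{\eta+\eta'}{\hat b-f}.
\]
As $\norm{\hat b-f}\le\norm{\hat b-b}+\norm{f-b}$, this implies
\[
\norm{\hat b-b}\le\norm{f-b}+2\norm{\eta'}+2\max_t|\scal\eta t| ,
\]
where $t$ ranges over the normalised differences $f'-f$, $f'\in\mathscr M$. These $O(\ell^5)$ functions are known at the start of $B_3$. By \eqref{eq:dir}, the maximum has second moment $O(\ell^6/T)$. We bound $\eta'$ on $\Omega$ by \eqref{eq:eta}, and the error by $2\ell$ on $\Omega^c$. This proves \eqref{eq:oracle}.

We claim that
\begin{equation}\label{eq:dense}
\inf_iv_{g_i}\le v(\nu),\qquad\inf_i\tilde v_{g_i}=0 .
\end{equation}
Let $g^*\in\mathscr G$ satisfy $\int\dot g^*d\nu=0$, and put $g=s_0g^*(\cdot/s_0)$. Then $a_g=0$ and $v_g=\int(z-g^*)^2d\nu$. For the second bound, take $g(z)=z\chi(\varepsilon\ln|z|)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$. Then $\tilde v_g\to0$ as $\varepsilon\to0$. Both $v_g$ and $\tilde v_g$ are continuous for $C^1$ convergence with a common compact support in $\R\setminus\{0\}$, so \eqref{eq:dense} follows.

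Fix $i$ and put $g=g_i$; it belongs to the grid for $T$ large. Choose grid values $\alpha'\in[\alpha,\alpha+1/\ell]$ and $D\sim D_T(v_g)$. Since $S(v_g)$ is bounded above and below, $D\asymp T^{1/(2\alpha+1)}$ uniformly in the coefficients. The corresponding operator satisfies $\Id-\Gamma=(\Id-\Pi)(\Id-\Lambda)$, which vanishes on $\mathscr P_\alpha$. Moreover,
\[
0\le1-\lambda_j\le(j^*/D)^\alpha\one_{j^*>D/\ell}.
\]
Hence $b-b_0$ contributes at most $R(\pi D)^{-\alpha}$ to $\norm{b-\Gamma b}$. The fixed function $b_0$ contributes $o(D^{-\alpha})$, since only the tail of a convergent series is involved. Also,
\[
\sum_j\lambda_j^2\sim D\int_0^1(1-t^\alpha)^2dt=\frac{2\alpha^2D}{(\alpha+1)(2\alpha+1)} .
\]
Under \eqref{eq:sampling}, the remainders in Theorem \ref{thm:fixed} and in \eqref{eq:oracle} are $o(D^{-\alpha})$. Therefore, uniformly,
\[
\E\norm{\hat b-b}^2\le(1+o(1))\Big(\frac{R^2}{(\pi D)^{2\alpha}}+\frac{2\alpha^2S(v_g)D}{(\alpha+1)(2\alpha+1)T}\Big)
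=(1+o(1))\,\mathscr R_T(v_g).
\]
If $\gamma>\alpha$, the additional term for $\tilde b_{g,\alpha',D}$ is also $o(D^{-\alpha})$, and the same computation gives $\mathscr R_T(\tilde v_g)$. By A\ref{A1}, $S(v+\varepsilon)\le(1+K^4\varepsilon)S(v)$. With \eqref{eq:dense}, this proves the theorem.

For the corollary, note that all elements of $\mathscr V_r$ satisfy A\ref{A1} and A\ref{A4} with a common larger constant $K$. By Proposition \ref{prop:erg}, $S(v_*)$ converges to its value at the centre, uniformly on $\mathscr V_r$, as $r\to0$. Theorems \ref{thm:lower} and \ref{thm:adaptive} then give the two inequalities. \qed

\section{Auxiliary proofs}\label{sec:aux}

We prove Proposition \ref{prop:erg}. Let $\mathscr L$ be the generator of $X$ and $(P_t)$ its semigroup. We use Harris' theorem in the form given by \citet{HMS}.

\begin{result}\label{res:harris}
Let $V\ge0$ satisfy $P_tV\le e^{-ct}V+C$ for all $t$. Suppose that for each sublevel set of $V$ there are $t$ and $\epsilon>0$ such that $d_{TV}(P_t(x,\cdot),P_t(x',\cdot))\le1-\epsilon$ for all $x,x'$ in this set. Then there is a unique invariant law $\varpi$, and
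\[
d_{TV}(P_t(x,\cdot),\varpi)\le C'e^{-c't}(1+V(x)).
\]
The constants $c',C'>0$ depend only on those in the hypotheses.
\end{result}

We also need an elementary inequality. If $F$ is increasing and concave on $[0,\infty)$ and $r=|x|>0$, then
\begin{equation}\label{eq:concave}
F(|x+y|)-F(r)-F'(r)\operatorname{sgn}(x)\,y\le2F'(r)(|y|-r)_+\le F'(r)\frac{y^2}{2r}.
\end{equation}

\paragraph{Mixing.}
For $V(x)=x^2$ we have $\mathscr LV=2xb+\sigma^2+\xi^2\le C-cV$. This gives the first hypothesis of Result \ref{res:harris} and the moment bound.

For the second hypothesis we use reflection coupling with a concave distance, as in \citet{LR} and \citet{Ebe}. Drive $X$ by $(W,L)$ and $X'$ by $(-W,L)$ until the time $\tau$ at which they meet, and let them agree afterwards. Put $r_t=|X_t-X_t'|$ and $F(r)=\int_0^re^{-y-C_1y^2}dy$. The local time of $X-X'$ at $0$ does not increase before $\tau$. By the Meyer--It\^o formula and \eqref{eq:concave}, the drift of $F(r_t)$ before $\tau$ is at most
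\[
(K+K^2/2)\,r_tF'(r_t)+2K^{-2}F''(r_t)\le-2K^{-2}F'(r_t)
\]
if $C_1$ is large enough.

Suppose that $r_0\le r_1$, and let $\tau'$ be the first time at which $r_t\ge r_1+1$. Optional stopping gives
\[
\Prob(\tau'<\tau)\le\frac{F(r_1)}{F(r_1+1)}<1,\qquad
\E(\tau\wedge\tau')\le\frac{K^2F(r_1)}{2F'(r_1+1)} .
\]
So $\Prob(\tau\le t)\ge\epsilon$ for some $t$ and $\epsilon>0$ depending only on $K$ and $r_1$. Result \ref{res:harris} applies. Integrating its conclusion against $\varpi$ bounds the mixing coefficient.

\paragraph{Existence and continuity of the density.}
By Taylor's formula, the jump part of $\mathscr Lf(x)$ is $\int f''(a)k(x,a)\,da$, where
\[
k(x,a)=\int_{z(a-x)>0}\big(\xi(x)|z|-|a-x|\big)_+\nu(dz)\le\bar k(|a-x|),
\]
and $\bar k(r)=\int(K|z|-r)_+\nu(dz)$. Note that $\int_0^\infty\bar k=K^2/2$.

Stationarity gives $\int\mathscr Lf\,d\varpi=0$ when $f''$ is continuous with compact support and $f'(-\infty)=0$. As $f''$ is arbitrary, $\varpi$ has a density $\rho$, which satisfies
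\begin{equation}\label{eq:flux}
\tfrac12\sigma^2(a)\rho(a)+\int k(x,a)\,\varpi(dx)+\int_a^\infty b\,d\varpi=0 .
\end{equation}
Since $k\ge0$, we get $\rho\le2K^2\int|b|\,d\varpi\le C$.

The last integral in \eqref{eq:flux} is then locally Lipschitz in $a$. On each side of $x$ and at distance at least $r$ from it, $k(x,\cdot)$ is Lipschitz with constant $\nu(|z|>r/K)\le K^2/r^2$. So, for $|a-a'|\le r$,
\[
\int|k(x,a)-k(x,a')|\,\varpi(dx)\le C\int_0^{3r}\bar k+K^2\frac{|a-a'|}{r^2} .
\]
Thus $\rho$ has a continuous version, for which \eqref{eq:flux} holds everywhere.

\paragraph{Lower bound of the density.}
Fix $a_0\in A$. Let $F(0)=0$ and
\[
F'(r)=\exp\Big(-C_2\int_0^r(1+y+\bar k(y))\,dy\Big).
\]
Put $f(x)=F(r)$ with $r=|x-a_0|$. Integrate \eqref{eq:flux} against the finite measure $f''$, which has an atom of mass $2$ at $a_0$. Bounding the jump term by \eqref{eq:concave}, we obtain
\[
0\le\sigma^2(a_0)\rho(a_0)+\int\Big(\tfrac12\sigma^2(x)F''(r)+\big(|b(x)|+2\bar k(r)\big)F'(r)\Big)\varpi(dx).
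\]
For $C_2$ large, the integrand is at most $-F'(r)$. Hence
\[
\sigma^2(a_0)\rho(a_0)\ge\int F'(|x-a_0|)\,\varpi(dx)\ge c ,
\]
because $F'(r)\ge e^{-C(1+r^2)}$ and $\int x^2\varpi(dx)\le C$.

\paragraph{Stability.}
The moment bound, the upper bound on $\rho$ and its modulus of continuity use only the growth and confinement conditions on $b$ and the bound on $\xi$, not their Lipschitz constants. The sequence $(\rho_i)$ is therefore tight, bounded and locally equicontinuous. Each of its locally uniform limit points is a probability density.

Let $X^i$ and $X$ start from the same point $x$, with the same noise. Gronwall's lemma, applied with the Lipschitz constants of $(b,\sigma,\xi)$, gives $\sup_x\E|X^i_t-X_t|^2\to0$. Every limit point of $(\rho_i)$ is thus invariant for $X$, and so equals $\rho$. Convergence in $L^1$ follows from Scheff\'e's lemma. \qed

\end{document}
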